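# Sparse coding on cyclic intervals at a fixed noise level: a sharp threshold and a sharp power law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary satisfying the spark condition is determined by the spans of its cyclic intervals of $k$ columns. We ask what survives when a second dictionary reproduces each span, using $k$ of its own columns, only up to an angle $\theta$ that stays fixed as $k$ grows. Suppose both dictionaries have $m>2k$ unit columns, and that spans of disjoint intervals in the original make an angle of at least $\psi$. If $\theta<\psi/2$, the supports are recovered up to relabeling, and each column is recovered to within $\sin\theta/\sin(\psi/2)$. Both bounds are best possible for every $\psi$. The sparse codes behave differently. Their worst relative Euclidean error, over all such dictionaries and all codes consistent with the noise, has exact order $k^{1-2(\psi-\theta)/\pi}$ for $0<\theta<\psi/2$. For an orthonormal dictionary it has order $k^{2\theta/\pi}-1$, uniformly for $\theta\le\theta_0<\pi/4$. The upper bounds come from a reduction to the Helson–Szegő theorem of prediction theory.

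## I. INTRODUCTION

Sparse coding describes each signal in a dataset as a combination $A\mathbf a$ of at most $k$ columns of a dictionary $A\in\mathbb R^{n\times m}$. When the dictionary is learned from data, its columns are read as features and the entries of $\mathbf a$ as their strengths. This reading requires that any other model explaining the data about equally well have nearly the same columns and codes.

Without noise, sufficiently diverse data guarantee this when $A$ satisfies the *spark condition*, that every $2k$ of its columns are linearly independent [3], [4]. Garfinkle and Hillar [1], [2] extended the guarantee to small noise and showed that $m$ supports are enough. These are the cyclic intervals
$$T=\{S_1,\dots,S_m\},\qquad S_i=\{i,\dots,i+k-1\}\pmod m.$$
Their argument rests on a lemma [1, Lem. 1] whose hypothesis we take as a definition. Throughout, $k\ge2$, $m>2k$, all dictionaries have unit columns, and $A$ satisfies the spark condition. We write $A_S$ for the submatrix with columns in $S$, and $d$ for Euclidean distance.

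**Definition 1.** Let $0\le\theta<\pi/2$. A dictionary $B\in\mathbb R^{n\times m'}$ is a **$\theta$-fit** to $A$, with map $\tau:T\to\binom{[m']}{k}$, if for all $S\in T$:
$$d\big(\mathbf u,\mathrm{Span}\{B_{\tau(S)}\}\big)\le\sin\theta\,|\mathbf u|_2\quad\text{for }\mathbf u\in\mathrm{Span}\{A_S\}.\tag{1}$$

Thus signals that share a support are coded on a shared support, with relative error at most $\sin\theta$. Nothing else is assumed about $B$ or $\tau$.

For cyclic intervals, the lemmas of [1], [2] apply only when $\sin\theta<1/k$, and their bounds on the column error are at least $k\sin\theta$. At any fixed noise level, they therefore say nothing once $k$ is large.

**Problem 1.** Fix $\theta$ and let $k$ grow. Does a $\theta$-fit still recover the columns of $A$? If so, how wrong can its codes be?

We give sharp answers to both parts in terms of the least angle $\psi$ between spans of disjoint intervals. The columns tolerate every $\theta<\psi/2$, whatever $k$ is. The worst error in the codes grows as a power of $k$ whose exponent is linear in $\theta$ and $\psi$.

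Recent work also recovers columns by intersecting approximate spans [5], [6], assuming restricted isometry bounds on the learned dictionary. In [5], the passage from columns to codes costs a factor $\sqrt k$. To our knowledge, neither the threshold nor the exponent has been determined before.

The closest mathematical antecedents concern conditional bases of Hilbert space. McCarthy and Schwartz [7] and Gurarii and Gurarii [8] proved power-type bounds for bases whose initial and final segments are separated by a fixed angle. Examples with power growth appear in [9], [10]. Problem 1 needs the best exponent at each angle, which Lems. 1 and 2 below supply. We do not know an earlier statement of this exponent for general bases. For exponentials in a weighted $L^2$ space, the underlying theory is that of Helson and Szegő [11], made quantitative in [12].

Sec. II states the results, and Sec. III derives the theorems from four lemmas. The lemmas are proved in Appendix A and the corollaries in Appendix B.

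## II. RESULTS

For nonzero subspaces $U,V$, let $\angle(U,V)\in[0,\pi/2]$ be the least angle between a line in $U$ and a line in $V$. Define:
$$\psi(A):=\min\big\{\angle(\mathrm{Span}\{A_S\},\mathrm{Span}\{A_{S'}\}):\ S,S'\in T,\ S\cap S'=\emptyset\big\}.$$
The spark condition gives $\psi(A)>0$, and orthonormal columns give $\psi(A)=\pi/2$. This angle takes the place of the products of Friedrichs angles in [1], [2].

**Theorem 1.** *Suppose $\psi(A)\ge\psi>2\theta$, and let $B$ be a $\theta$-fit to $A$ with $m$ columns. Then there is a unique relabeling of the columns of $B$ for which $\tau(S)=S$ for all $S\in T$, and with it:*
$$d\big(A_j,\mathrm{Span}\{B_j\}\big)\le\frac{\sin\theta}{\sin(\psi/2)}\quad\text{for }j\in[m].\tag{2}$$
*If instead $B$ has $m'>m$ columns, then after relabeling, (2) holds for at least $m-(k-1)(m'-m)$ indices $j$.*

*For all $k,m$ and $\psi\in(0,\pi/2]$, the case $m'=m$ is sharp among $m\times m$ dictionaries with $\psi(A)=\psi$. Equality can occur in (2) for every $\theta<\psi/2$, and the relabeling can fail to exist when $\theta=\psi/2$.*

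The count for $m'>m$ is that of [2], here extended to all $\theta<\psi/2$. The pigeonhole argument of [1], [4] turns Thm. 1 into a statement about finite datasets.

**Corollary 1.** *Suppose that the codes $\mathbf a_i$ include, for each $S\in T$, a family of more than $(k-1)\binom mk$ vectors supported in $S$, any $k$ of which are independent. Let $L$ be the least singular value of a matrix $[A\mathbf a_{i_1},\dots,A\mathbf a_{i_k}]$ formed from $k$ members of one family. If a dictionary $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$ satisfy*
$$|A\mathbf a_i-B\mathbf b_i|_2\le\varepsilon<\frac{L\sin(\psi(A)/2)}{\sqrt k}\quad\text{for all }i,$$
*then after relabeling, $d(A_j,\mathrm{Span}\{B_j\})\le\sqrt k\,\varepsilon/\big(L\sin(\psi(A)/2)\big)$ for all $j$.*

We turn to the codes. From now on, fits have $m$ columns and are labeled as in Thm. 1.

**Definition 2.** Let $B$ be a $\theta$-fit to $A$, where $2\theta<\psi(A)$. A pair $(\mathbf a,\mathbf b)$ with $\mathbf a\neq0$ is **admissible** if both vectors are supported in one $S\in T$ and $|A\mathbf a-B\mathbf b|_2\le\sin\theta\,|A\mathbf a|_2$. The **coding error** of $A$ is:
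$$E_A(\theta):=\sup_B\ \min_D\ \sup_{(\mathbf a,\mathbf b)}\frac{|\mathbf a-D\mathbf b|_2}{|\mathbf a|_2},$$
where $B$ ranges over $\theta$-fits, $D$ over diagonal sign matrices, and $(\mathbf a,\mathbf b)$ over admissible pairs.

By (1), every nonzero $\mathbf a$ supported in an interval belongs to an admissible pair. Signs are the only scaling ambiguity left by unit columns.

**Theorem 2.** *Let $0<2\theta<\psi\le\pi/2$, and put:*
$$\chi:=\psi-2\theta,\qquad \gamma:=1-\frac{2(\psi-\theta)}{\pi}.$$
*Every $A$ with $\psi(A)\ge\psi$ satisfies:*
$$E_A(\theta)\le\frac{19\cot(\psi/2)}{\sin^2(\chi/2)}\,k^\gamma.\tag{3}$$
*Conversely, for all $k,m$, some $m\times m$ dictionary with $\psi(A)\ge\psi$ satisfies:*
$$E_A(\theta)\ge\frac{\sin\theta\,\sin\psi\,\sin\chi}{18}\,k^\gamma.\tag{4}$$

Good conditioning of $A$ does not remove the power law. Say that $A$ has *restricted isometry constant* $\eta<1$ if $(1-\eta)|\mathbf x|_2^2\le|A\mathbf x|_2^2\le(1+\eta)|\mathbf x|_2^2$ for all $2k$-sparse $\mathbf x$.

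**Theorem 3.** *Let $A$ have restricted isometry constant $\eta$. Suppose $\theta>0$ and $\chi:=\pi/2-\arcsin\eta-2\theta>0$. Define the acute angle $\vartheta$ by $\sin\vartheta=\sin\theta\sqrt{(1-\eta)/(1+\eta)}$. Then:*
$$\sqrt{1-\eta}\,\cos(2\vartheta)\Big(\frac k6\Big)^{2\vartheta/\pi}-1\ \le\ E_A(\theta)\ \le\ \frac{10}{\sin^2(\chi/2)}\,k^{(2\theta+\arcsin\eta)/\pi}.\tag{5}$$
*The lower bound is witnessed by codes with $A\mathbf a=B\mathbf b$ exactly.*

*If $A$ has orthonormal columns and $0<\theta\le\theta_0<\pi/4$, then for constants $c,C>0$ depending only on $\theta_0$:*
$$c\,\big(k^{2\theta/\pi}-1\big)\le E_A(\theta)\le C\,\big(k^{2\theta/\pi}-1\big).\tag{6}$$

In particular, for fixed $\theta\in(0,\pi/4)$, every sequence of dictionaries with $k\to\infty$ and $\eta\to0$ has $E_A(\theta)=k^{2\theta/\pi+o(1)}$, whether or not they are overcomplete. For orthonormal dictionaries, the columns converge as soon as $\theta\to0$, but the coding error tends to zero if and only if $\theta\log k\to0$.

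The noise level also determines, apart from one endpoint, the norms in which the error stays bounded.

**Corollary 2.** *In the setting of Thm. 2, if $p>\pi/\chi$, then all admissible pairs satisfy $|\mathbf a-\mathbf b|_p\le C|A\mathbf a|_2$, with $C$ depending only on $p$ and $\chi$. If $1\le p<\pi/\chi$, no such bound independent of $k$ holds for all $A$ with $\psi(A)\ge\psi$, however signs are chosen.*

## III. PROOFS

We use two elementary facts. First, angles between lines obey the triangle inequality. Second, (1) is symmetric. Indeed, orthogonal projection from $\mathrm{Span}\{A_S\}$ to $\mathrm{Span}\{B_{\tau(S)}\}$ has $k$ singular values of at least $\cos\theta$. So the columns of $B_{\tau(S)}$ are independent, and passing to the adjoint exchanges the two spans in (1).

For a matrix $X$ with $r$ independent columns, define:
$$\omega(X):=\min_{1\le j<r}\angle\big(\mathrm{Span}\{X_1,\dots,X_j\},\ \mathrm{Span}\{X_{j+1},\dots,X_r\}\big),$$
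with $\omega(X)=\pi/2$ when $r=1$. Call two invertible $r\times r$ matrices **$\theta$-close** if, for every $j$, the spans of their first $j$ columns have largest principal angle at most $\theta$, and so do the spans of their last $j$ columns. We write $\|\cdot\|$ for the operator norm.

**Lemma 1 (Main Lemma).** *Let $X$ have $r$ independent unit columns, with $\omega(X)\ge\psi>0$. Then for all $\mathbf x\in\mathbb R^r$ and nonempty $J\subseteq[r]$:*
$$|X\mathbf x|_2\le3\cot(\psi/2)\,r^{1/2-\psi/\pi}\,|\mathbf x|_2,\tag{7}$$
$$|\mathbf x_J|_2\le\frac{3}{\sin^2(\psi/2)}\,|J|^{1/2-\psi/\pi}\,|X\mathbf x|_2.\tag{8}$$

A single family of matrices attains both exponents at every angle.

**Lemma 2.** *For each $r\ge1$ there are invertible $r\times r$ matrices $X(t)$, $|t|<1/4$, with unit columns, such that:*

1. $\omega(X(t))\ge\pi/2-2\pi|t|$;
2. *$X(t)$ and $X(t')$ are $\pi|t-t'|$-close;*
3. *$\|X(-t)^{-1}\|\ge\|X(t)\|\ge\cos(2\pi t)\,(r/6)^{2t}$ for $t\ge0$.*

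The other two lemmas are combinatorial. The second is Katona's circle lemma [13] with its well-known case of equality.

**Lemma 3.** *Let $X,Y$ be $\theta$-close $r\times r$ matrices with unit columns, where $2\le r\le k+1$. Then $A=X\oplus I_{m-r}$ has $\psi(A)=\omega(X)$, and $Y\oplus I_{m-r}$ is a $\theta$-fit to $A$ with $\tau(S)=S$.*

**Lemma 4.** *A pairwise intersecting subfamily of $T$ has at most $k$ members. If it has $k$, they are the intervals containing one point.*

*Proof of Thm. 1.* Write $V_i=\mathrm{Span}\{A_{S_i}\}$. Since $2\theta<\psi$:
$$\text{if }S_i\cap S_j=\emptyset,\text{ no nonzero vector is within angle }\theta\text{ of both }V_i\text{ and }V_j.\tag{9}$$
Hence, for each column $B_\ell$, the intervals $S$ with $\ell\in\tau(S)$ intersect pairwise. By Lem. 4 there are at most $k$ of them. If there are exactly $k$, they are the intervals containing some point, which we call the *center* of $B_\ell$.

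No two columns have the same center $j$. Otherwise they would span a plane whose nonzero vectors are all within $\theta$ of both $V_{j-k+1}$ and $V_j$. Some nonzero $\mathbf u$ in this plane has a projection onto $V_{j-k+1}$ in which the coefficient of $A_j$ vanishes. That projection lies in $V_{j-k}$. So $\mathbf u$ is within $\theta$ of both $V_{j-k}$ and $V_j$, contrary to (9).

Suppose $f$ of the $m'$ columns have centers. Counting pairs $(\ell,S)$ with $\ell\in\tau(S)$ gives $mk\le kf+(k-1)(m'-f)$, that is, $f\ge m-(k-1)(m'-m)$. Label these columns by their centers. When $m'=m$, this labels all columns and gives $\tau(S)=S$. The labeling is unique because each point is the intersection of the intervals containing it.

To prove (2), let $B_j$ have center $j$, and let $Q$ be the orthogonal projection onto $A_j^\perp$. Put $U_-=QV_{j-k+1}$ and $U_+=QV_j$. Each $\mathbf u\in U_-$ equals $Q\mathbf u'$ for some $\mathbf u'\in V_{j-k}$, so:
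$$d(\mathbf u,U_+)=d(\mathbf u',V_j)\ge\sin\psi\,|\mathbf u'|_2\ge\sin\psi\,|\mathbf u|_2.$$
Thus $\angle(U_-,U_+)\ge\psi$, and $QB_j$, if nonzero, makes an angle of at least $\psi/2$ with one of $U_\pm$. Its distances to these spaces equal $d(B_j,V_{j-k+1})$ and $d(B_j,V_j)$, both at most $\sin\theta$. Therefore $|QB_j|_2\sin(\psi/2)\le\sin\theta$, which is (2).

*Equality in (2).* Let $s=\sin\theta/\sin(\psi/2)$, and in $\mathbb R^3$ take:
$$X_1=(\cos\tfrac\psi2,\sin\tfrac\psi2,0),\quad X_2=(0,0,1),\quad X_3=(\cos\tfrac\psi2,-\sin\tfrac\psi2,0),\quad Y_2=(s,0,\sqrt{1-s^2}).$$
Then $\omega(X)=\psi$, and $Y_2$ makes an angle $\theta$ with each of $\mathrm{Span}\{X_1,X_2\}$ and $\mathrm{Span}\{X_2,X_3\}$. Choose rotations $R_-,R_+$ through angle $\theta$ that carry these planes to planes $W_-,W_+$ containing $Y_2$. Put $Y_1=R_-X_1$ and $Y_3=R_+X_3$.

Since $2\theta<\psi$, we have $Y_1\notin W_+$ and $Y_3\notin W_-$. Hence $W_-=\mathrm{Span}\{Y_1,Y_2\}$ and $W_+=\mathrm{Span}\{Y_2,Y_3\}$, and $Y$ is invertible and $\theta$-close to $X$. As $d(X_2,\mathrm{Span}\{Y_2\})=s$, Lem. 3 gives the required example.

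*Failure at $\theta=\psi/2$.* Let $X$ have two unit columns in $\mathbb R^2$ at angle $\psi$, and let $Y$ be an orthogonal matrix whose first column bisects them. Put $A=X\oplus I$ and $B=Y\oplus I$. Set $\tau(S_2)=\{1,3,\dots,k+1\}$, and $\tau(S)=S$ otherwise. This is a $\psi/2$-fit in which $B_1$ is used by $k+1$ intervals, so no relabeling makes $\tau$ the identity. ∎

*Proof of Thm. 2.* Cut $S\in T$ into an initial and a final part. These lie in two disjoint members of $T$, one ending at the cut and one starting there. Hence $\omega(A_S)\ge\psi$ and, by the triangle inequality, $\omega(B_S)\ge\chi$. An admissible pair has $|B\mathbf b|_2\le2|A\mathbf a|_2$, so (8) gives:
$$|\mathbf b_J|_2\le\frac{6}{\sin^2(\chi/2)}\,|J|^{1/2-\chi/\pi}\,|A\mathbf a|_2\quad\text{for }\emptyset\ne J\subseteq S.\tag{10}$$
Take $J=S$, bound $|A\mathbf a|_2$ by (7), and use $|\mathbf a-\mathbf b|_2\le|\mathbf a|_2+|\mathbf b|_2$. The exponents add to $\gamma$, which proves (3).

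For (4), let $r=\lfloor k/2\rfloor$, $t=1/4-\psi/(2\pi)$, and $t'=t+\theta/\pi<1/4$. Put:
$$A=X(t)\oplus X(-t)\oplus I,\qquad B=X(t)\oplus X(-t')\oplus I.$$
Direct sums preserve closeness and lower bounds on $\omega$. By Lems. 2 and 3, $\psi(A)\ge\psi$ and $B$ is a $\theta$-fit to $A$.

Choose a unit vector $\mathbf x$ with $|X(t)\mathbf x|_2=\|X(t)\|$. Choose $\mathbf y$ in a least singular direction of $X(-t')$, scaled so that $|X(-t')\mathbf y|_2=\sin\theta\,\|X(t)\|$. Then $\mathbf a=(\mathbf x,0,0)$ and $\mathbf b=(\mathbf x,\mathbf y,0)$ form an admissible pair supported in $S_1$. For every sign matrix $D$:
$$|\mathbf a-D\mathbf b|_2\ge|\mathbf y|_2=\sin\theta\,\|X(t)\|\,\|X(-t')^{-1}\|\ge\sin\theta\,\sin\psi\,\sin\chi\,(r/6)^{2t+2t'}.$$
Since $2t+2t'=\gamma<1$ and $r\ge k/3$, we obtain (4). ∎

*Proof of Thm. 3.* Let $\mathbf x,\mathbf y$ be $k$-sparse with disjoint supports and $|A\mathbf x|_2=|A\mathbf y|_2=1$. Put $s=\langle A\mathbf x,A\mathbf y\rangle$. Because $|\mathbf x+\mathbf y|_2=|\mathbf x-\mathbf y|_2$:
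$$\frac{1+s}{1-s}=\frac{|A(\mathbf x+\mathbf y)|_2^2}{|A(\mathbf x-\mathbf y)|_2^2}\le\frac{1+\eta}{1-\eta}.$$
Thus $s\le\eta$, and so $\psi(A)\ge\pi/2-\arcsin\eta$. The upper bound in (5) follows from (10) and $|A\mathbf a|_2\le\sqrt2|\mathbf a|_2$.

For the lower bound, take $r=k$ and $M=X(-\vartheta/\pi)\oplus I$. By Lems. 2 and 3, $M$ is a $\vartheta$-fit to the identity matrix (the construction gives $X(0)=I$). Let $N$ be the diagonal matrix of column norms of $AM$, each at least $\sqrt{1-\eta}$, and put $B=AMN^{-1}$.

If $\mathbf a$ is supported in $S\in T$, some $\mathbf z\in\mathrm{Span}\{M_S\}$ has $|\mathbf a-\mathbf z|_2\le\sin\vartheta\,|\mathbf a|_2$. The difference is supported in $S\cup S_1$, so:
$$|A\mathbf a-A\mathbf z|_2\le\sqrt{1+\eta}\,\sin\vartheta\,|\mathbf a|_2\le\sin\theta\,|A\mathbf a|_2.$$
Hence $B$ is a $\theta$-fit to $A$. For $\mathbf a$ supported in $S_1$, the vector $\mathbf b=NM^{-1}\mathbf a$ is supported in $S_1$ and satisfies $B\mathbf b=A\mathbf a$. By Lem. 2, some such unit $\mathbf a$ has $|\mathbf b|_2\ge\sqrt{1-\eta}\cos(2\vartheta)(k/6)^{2\vartheta/\pi}$. This proves (5).

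Now let $A$ have orthonormal columns, put $K=k^{2\theta/\pi}$ and $E=E_A(\theta)$, and let $C$ denote constants depending only on $\theta_0$. By (5), $K\le(1+E)(1+C\theta)$. Taking $B=A$ and $\mathbf b=(1+\sin\theta)\mathbf a$ shows that $E\ge\sin\theta$. Together these give $K-1\le CE$, the lower bound in (6).

If $K\ge2$, the upper bound in (6) follows from (5). Suppose $K<2$. Then (7) and (10) give $\|B_S\|\le C$ and $|\mathbf b|_2\le C|\mathbf a|_2$. Choose signs so that $\langle A_j,B_j\rangle\ge0$ for all $j$, and let $G=A_S^\top B_S$.

If $I,J\subseteq S$ lie on opposite sides of a cut, then $J$ lies in a member of $T$ disjoint from $I$. Therefore $\|A_I^\top B_J\|\le\sin\theta\,\|B_S\|$. Repeated bisection of $S$, as in [14], writes the off-diagonal part of $G$ as a sum of $\lceil\log_2k\rceil$ matrices. Each consists of such blocks in disjoint rows and columns, so the sum has norm at most $C\theta\log k$.

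Also, $0\le1-G_{jj}\le2\sin^2\theta$ by (2), and $\|B_S-A_SG\|\le\sin\theta\,\|B_S\|$. Thus $\|B_S-A_S\|\le C\theta\log k$, and:
$$|\mathbf a-\mathbf b|_2\le|A\mathbf a-B\mathbf b|_2+|(B-A)\mathbf b|_2\le C\theta\log k\,|\mathbf a|_2.$$
Finally, $(2\theta/\pi)\log k\le K-1$. ∎

## IV. DISCUSSION

Necessary conditions on the tolerable error were left open in [2]. For the subspace lemma on cyclic intervals, Thm. 1 gives the best possible tolerance in terms of $\psi(A)$. Thms. 2 and 3 show that agreement of two dictionaries column by column does not certify agreement of their codes. A dictionary can match every column of an orthonormal one to within $1\%$ and yet, for large $k$, represent some sparse signals exactly with arbitrarily large codes.

The Main Lemma may be useful elsewhere. The condition $\omega(X)\ge\psi$ says that the columns of $X$ have Schauder basis constant at most $1/\sin\psi$. The classical bisection argument gives (7) with exponent $\frac12\log_2(1+\cos\psi)$, which falls below $1/2$ by an amount of order $\psi^2$. Lems. 1 and 2 show that the true exponent falls below $1/2$ by exactly $\psi/\pi$.

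As $\theta\to0$ with $k$ fixed, the expression in (6) becomes $(2\theta/\pi)\log k$. This logarithm is familiar from triangular truncation [14]. It also appears in the adversary bound for quantum ordered search, which Childs and Lee [15] compute using translation symmetry. The first step in our proof of Lem. 1 is a related averaging over translations.

The bounds on codes are worst-case, and they use the shared supports of Defs. 1 and 2. We do not claim that Cor. 1 is optimal for finite datasets. Nor do we determine the exact exponent for a fixed restricted isometry constant $\eta>0$, or the case $p=\pi/\chi$ of Cor. 2.

## APPENDIX A
## ANGLES AND MATRIX ANALYSIS

Integrals below are over the unit circle with normalized measure, and $H^2,H^\infty$ are the Hardy spaces. We use two classical results.

- **Fejér–Riesz theorem.** A strictly positive trigonometric polynomial of degree less than $r$ equals $|p|^2$ on the circle, for some polynomial $p$ of degree less than $r$ with no zeros in the closed unit disc.
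- **Nehari's theorem** [16]. If $\sigma\in L^\infty$ satisfies $|\int fg\sigma|\le s\|f\|_{L^2}\|g\|_{L^2}$ for all $f\in H^2$ and $g\in zH^2$, then $\|\sigma-h\|_{L^\infty}\le s$ for some $h\in H^\infty$.

*Proof of Lem. 1 (Main Lemma).* Put $s=\cos\psi$. Let $\mathbf v_1,\dots,\mathbf v_r$ be real vectors such that, for every $j$:
$$|\langle\mathbf u,\mathbf u'\rangle|\le s|\mathbf u|_2|\mathbf u'|_2\quad\text{for }\mathbf u\in\mathrm{Span}\{\mathbf v_i\}_{i\le j},\ \ \mathbf u'\in\mathrm{Span}\{\mathbf v_i\}_{i>j}.\tag{11}$$
We shall show that:
$$\Big|\sum_j\mathbf v_j\Big|_2^2\le2e\cot^2(\psi/2)\,r^{1-2\psi/\pi}\sum_j|\mathbf v_j|_2^2.\tag{12}$$
We may assume $r\ge2$. Condition (11) bounds the norm of a product of two real orthogonal projections, so it also holds for complex spans.

First, we encode the vectors in a scalar weight. Fix $\epsilon>0$, and on the circle set:
$$F(z)=\sum_j\mathbf v_jz^j,\qquad w(z)=|F(z)|_2^2+\epsilon.$$
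Let $f,g$ be polynomials with $g(0)=0$. The $j$th Fourier coefficient of $fF$ lies in the span of the $\mathbf v_i$ with $i\le j$. That of $\bar gF$ lies in the span of those with $i>j$. Since $\int fg=0$, Parseval's identity, (11), and Cauchy–Schwarz give:
$$\Big|\int fgw\Big|=\Big|\int\langle fF,\bar gF\rangle\Big|\le s\Big(\int|f|^2w\Big)^{1/2}\Big(\int|g|^2w\Big)^{1/2}.\tag{13}$$
So past and future make an angle of at least $\psi$ in $L^2(w)$.

Next, we follow Helson and Szegő. Write $w=|p|^2$ by the Fejér–Riesz theorem, so that $fgw=(fp)(gp)\,\bar p/p$. The products $fp$ and $gp$ are dense in $H^2$ and $zH^2$, respectively. By (13) and Nehari's theorem, $|\bar p/p-h|\le s$ almost everywhere for some $h\in H^\infty$. The function $H=hp^2$ thus satisfies $|w-H|\le sw$ almost everywhere on the circle. If $W$ is the Poisson extension of $w$, then $|W-H|\le sW$ in the open disc. Hence, in the disc:
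$$(1-s)W\le|H|\le(1+s)W,\qquad|\arg H|\le\pi/2-\psi.\tag{14}$$

The harmonic functions $\log|H|$ and $\arg H$ are conjugate. For $0<\rho<1$, the conjugate Poisson formula gives:
$$\log\frac{|H(\rho)|}{|H(0)|}\le\Big(\frac\pi2-\psi\Big)\int_{-\pi}^{\pi}\frac{2\rho|\sin\xi|}{1-2\rho\cos\xi+\rho^2}\,\frac{d\xi}{2\pi}=\Big(1-\frac{2\psi}\pi\Big)\log\frac{1+\rho}{1-\rho}.$$
Take $\rho=1-1/r$. Since $(1+s)/(1-s)=\cot^2(\psi/2)$, it follows from (14) that:
$$W(\rho)\le\cot^2(\psi/2)\,(2r)^{1-2\psi/\pi}\,W(0).\tag{15}$$

To return to the boundary, note that every zero $\zeta$ of $p$ has $|\zeta|>1$, and so:
$$|\rho-\zeta|^2-\rho|1-\zeta|^2=(1-\rho)(|\zeta|^2-\rho)>0.$$
There are at most $r-1$ zeros. Using also that $|p|^2$ is subharmonic:
$$w(1)=|p(1)|^2\le\rho^{-(r-1)}|p(\rho)|^2\le e\,W(\rho).$$
Now $w(1)=|\sum_j\mathbf v_j|_2^2+\epsilon$ and $W(0)=\sum_j|\mathbf v_j|_2^2+\epsilon$. Combining with (15) and letting $\epsilon\to0$ proves (12). Taking $\mathbf v_j=x_jX_j$ gives (7), since $2e<9$.

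Finally, we deduce (8) by duality. Let $X_1^*,\dots,X_r^*$ be the dual basis in $\mathrm{Span}\{X\}$. On this space, let $Q_j$ project onto the span of the first $j$ columns of $X$ along the span of the rest. For $0<j<r$, its norm is the reciprocal of the sine of the angle between its range and kernel. The adjoint of $Q_j$ is the corresponding projection for the dual basis, so $\omega(X^*)=\omega(X)$. Moreover:
$$|X_j^*|_2=\|Q_j-Q_{j-1}\|\le2/\sin\psi.$$
The vectors $x_jX_j^*$, $j\in J$, therefore satisfy (11), and (12) yields:
$$|\mathbf x_J|_2^2=\Big\langle\sum_{j\in J}x_jX_j^*,\,X\mathbf x\Big\rangle\le3\cot(\psi/2)\,|J|^{1/2-\psi/\pi}\,\frac{2|\mathbf x_J|_2}{\sin\psi}\,|X\mathbf x|_2.$$
This is (8). ∎

*Proof of Lem. 2.* We move the initial and final coordinate subspaces in opposite directions by a fractional shift. This is a finite counterpart of the power weights of Helson–Szegő theory.

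Let $\xi_l=(2l-r-1)\pi/r$ for $l\in[r]$. Let $\Phi$ be the unitary matrix with entries $\Phi_{al}=(-1)^ae^{\mathrm ia\xi_l}/\sqrt r$, and set:
$$Z_t=\Phi\,\mathrm{diag}(e^{\mathrm it\xi_l})\,\Phi^*.$$
The $\xi_l$ are symmetric about zero, so the $Z_t$ form a one-parameter group of real orthogonal matrices. For $|t|\le1/2$, we have $\langle Z_t\mathbf u,\mathbf u\rangle\ge\cos(\pi t)|\mathbf u|_2^2$, so $Z_t$ turns every vector by at most $\pi|t|$. Write $[\![x]\!]=\sin(\pi x/r)$. Summing a geometric series gives, for noninteger $t$:
$$(Z_t)_{ab}=\frac{\sin\pi t}{r\,[\![a-b+t]\!]}.\tag{16}$$

Let $P_j=\mathrm{Span}\{\mathbf e_1,\dots,\mathbf e_j\}$ and $|t|<1/4$. For $0<j<r$, the spaces $Z_tP_j$ and $Z_{-t}P_j^\perp$ make an angle of at least $\pi/2-2\pi|t|>0$. By counting dimensions, $Z_tP_j\cap Z_{-t}P_{j-1}^\perp$ is then a line not contained in $Z_tP_{j-1}$, for each $j\in[r]$. Let the $j$th column of $X(t)$ be a unit vector on this line. Choose its sign so that the upper triangular matrix $U=Z_{-t}X(t)$ has positive diagonal. In particular, $X(0)=I$.

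The first $j$ columns of $X(t)$ span $Z_tP_j$, and the remaining ones span $Z_{-t}P_j^\perp$. This proves parts 1 and 2. It also shows that $X(t)^\top X(-t)$ is diagonal. Its entries have modulus at most one, so $\|X(t)\|\le\|X(-t)^{-1}\|$.

It remains to bound $\|X(t)\|=\|U\|$ for $t>0$. Put $\beta=2t$. The entry $U_{jj}$ is the distance from the $j$th column of $X(t)$ to the span of the earlier ones, so $U_{jj}\ge\cos(2\pi t)$.

Up to scale, the $j$th column of $U$ is the unique $\mathbf u\in P_j$ with $Z_\beta\mathbf u\in P_{j-1}^\perp$. By (16), this means:
$$\sum_{b=1}^j\frac{u_b}{[\![a-b+\beta]\!]}=0\quad\text{for }a=1,\dots,j-1.\tag{17}$$
Lagrange interpolation at the points $x=b-\beta$, for forms of degree $j-1$ in $\cos(\pi x/r)$ and $\sin(\pi x/r)$, gives the identity:
$$\frac{\prod_{a=1}^{j-1}[\![a-x]\!]}{\prod_{b=1}^j[\![b-\beta-x]\!]}=\sum_{b=1}^j\frac{u_b}{[\![b-\beta-x]\!]},\qquad u_b:=\prod_{l=1}^{b-1}\frac{[\![l-\beta]\!]}{[\![l]\!]}\ \prod_{l=1}^{j-b}\frac{[\![l-1+\beta]\!]}{[\![l]\!]}.$$
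Setting $x=1,\dots,j-1$ shows that these positive numbers $u_b$ solve (17).

Let $q=\lfloor r/2\rfloor+1$ and $j\le q$. On $[0,r/2]$, the function $[\![x]\!]$ is increasing and concave, and it vanishes at zero. Thus, for $1\le l<j$, we have $[\![l-\beta]\!]\le[\![l]\!]$ and $[\![l-1+\beta]\!]/[\![l]\!]\ge(l-1+\beta)/l$. Consequently:
$$\sum_{b=1}^j\frac{u_b}{u_j}\ge\sum_{i=0}^{j-1}\prod_{l=1}^{i}\frac{l-1+\beta}{l}=\prod_{l=1}^{j-1}\Big(1+\frac\beta l\Big)\ge j^\beta.$$
The equality follows by induction on $j$, and the last step uses $1+\beta/l\ge(1+1/l)^\beta$. Testing $U$ on both sides against the indicator vector of $[q]$, we conclude:
$$\|U\|\ge\frac{\cos(2\pi t)}q\sum_{j=1}^qj^\beta\ge\cos(2\pi t)\frac{q^\beta}{1+\beta}\ge\cos(2\pi t)\Big(\frac qe\Big)^\beta\ge\cos(2\pi t)\Big(\frac r6\Big)^{2t}.\qquad∎$$

*Proof of Lem. 3.* Each $S\in T$ and its complement are intervals of length at least $r-1$. So $S\cap[r]$ is an initial or final segment of $[r]$, possibly empty. The span of $A_S$ is the orthogonal sum of the span of $X_{S\cap[r]}$ and the coordinate space on $S\setminus[r]$. The same holds with $Y$ in place of $X$, which proves (1).

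If two disjoint intervals both meet $[r]$, they do so on opposite sides of a cut. Hence $\psi(A)\ge\omega(X)$. Every cut of $[r]$ is realized by the interval ending there and the interval starting there, so equality holds. ∎

*Proof of Lem. 4.* We may assume that the family contains $S_0=S_m$. Every other member belongs to one of the pairs $\{S_{j-k},S_j\}$, $1\le j<k$. The two intervals in a pair are disjoint, which gives the bound.

At equality, the family has exactly one interval from each pair. Since $m>2k$, the intervals $S_{j-k}$ and $S_{j+1}$ are also disjoint. So if $S_{j-k}$ is a member, then so is $S_{j+1-k}$. The family is therefore $\{S_{i-k},\dots,S_{i-1}\}$ for some $i\in[k]$, and these are the intervals containing $i-1$. ∎

## APPENDIX B
## PROOFS OF CORS. 1 & 2

*Proof of Cor. 1.* Fix $S\in T$. By the pigeonhole principle, some $k$ codes $\mathbf a_{i_1},\dots,\mathbf a_{i_k}$ in its family have their $\mathbf b_{i_l}$ supported in a common $k$-set, which we call $\tau(S)$. A unit vector $\mathbf u\in\mathrm{Span}\{A_S\}$ equals $\sum_lc_lA\mathbf a_{i_l}$ with $|\mathbf c|_1\le\sqrt k/L$. Its distance from $\sum_lc_lB\mathbf b_{i_l}$ is at most $\sqrt k\,\varepsilon/L$. So $B$ is a $\theta$-fit with $\sin\theta=\sqrt k\,\varepsilon/L$, and Thm. 1 applies. ∎

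*Proof of Cor. 2.* In (10), let $J$ index the $j$ entries of $\mathbf b$ of largest modulus. It follows that the $j$th largest modulus is at most $6\sin^{-2}(\chi/2)\,j^{-\chi/\pi}|A\mathbf a|_2$. The same bound holds for $\mathbf a$ by (8), since $\omega(A_S)\ge\chi$. These bounds are $p$-summable when $p>\pi/\chi$.

In the example proving (4), $|\mathbf y|_2\ge c\,k^{1/2-\chi/\pi}|A\mathbf a|_2$, with $c>0$ independent of $k$. For $2\le p<\pi/\chi$ and any sign matrix $D$:
$$|\mathbf a-D\mathbf b|_p\ge k^{1/p-1/2}|\mathbf y|_2\ge c\,k^{1/p-\chi/\pi}|A\mathbf a|_2,$$
and the exponent is positive. The case $p<2$ follows from the case $p=2$. ∎
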